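# Exceptional bounds for tolerances in generalized linear fractional programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a generalized linear fractional program and bounds on its optimal value, a method of Hladík computes a tolerance within which the data may vary. This tolerance is usually, but not always, the largest possible. We call a bound exceptional if it is not, and determine how many such bounds there can be. We assume that all instances have feasible constraints and positive denominators, and consider bounds different from zero and from the nominal optimal value. Let $N$ be the number of non-empty unions of column supports of the matrix of tolerance rates, and let $r$ be the rank of the nominal denominator matrix. There are at most $N$ exceptional lower bounds and at most $rN$ exceptional upper bounds. Both numbers are attained for every rate matrix, once rows and columns of exact data are added. For von Neumann growth models with positive matrices, we show that $k$ uncertain coefficients can produce $2^k-1$ exceptional bounds in a model of polynomial size. Deciding whether an exceptional bound exists is NP-hard, and counting them is #P-hard.

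## 1 Introduction

The coefficients of an optimization model are seldom known exactly. Tolerance analysis asks how far they may move, simultaneously and independently, before a required property is lost. It was developed for linear programming by Wendell [15].

Hladík [4] considered this question for generalized linear fractional programs, a class that includes the von Neumann growth model [14]. The required property is that the optimal value stays between two prescribed bounds. For each bound he computed a tolerance by solving one program of the same class. He remarked that the result fails to be maximal only rarely, and that a small change of the bound usually repairs the failure. The remark was not quantified.

Related work concerns linear programs with a parameter. Derivatives of the optimal value under matrix perturbations go back to Mills [10], and the derivative with respect to a tolerance is studied in [5]. The optimal value can have exponentially many breakpoints already for a parametric right-hand side [11]. In that case, however, it is convex and has at most one flat piece. For a parametric constraint matrix, Boveroux et al. [1] proved that finding the extreme optimal values is NP-hard. They also noted that the problem is easy when all coefficients move in the same direction, which is the situation that tolerances lead to.

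In this paper, we ask for how many bounds the method of [4] can fail to give the maximal tolerance, and whether these bounds can be found in advance. We know of no earlier treatment of either question. Throughout, all instances are assumed to have feasible constraints and positive denominators.

Section 2 shows that an exceptional bound is a level at which an endpoint of the optimal value range stays constant while the intervals grow. In Section 3 we determine the largest possible number of non-zero exceptional bounds. For lower bounds it depends only on the positions of the uncertain coefficients. For upper bounds it is multiplied by the rank of the denominator matrix. We also show that there is no non-zero exceptional bound if all non-zero denominator coefficients are uncertain. Section 4 shows that the existence of an exceptional bound is NP-hard to decide. Thus, in the monotone case where the problems of [1] are easy, testing *strict* monotonicity of the optimal value is co-NP-hard.

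Several of our tools are classical. Strictly complementary solutions were used for matrix sensitivity analysis by Greenberg [3]. The triangularity argument in Theorem 1 is in the spirit of the bound of Kemeny, Morgenstern and Thompson [7] on the number of expansion factors. Linearized products with geometric weights, used in Section 4, also appear in Matsui's reduction [9].

## 2 Exceptional bounds

Consider the generalized linear fractional program

$$\inf\ \lambda\quad\text{subject to}\quad Ax\le\lambda Bx,\ \ Cx\le c,\ \ x\ge0,\tag{1}$$

where $A,B\in\mathbb R^{m\times n}$, $C\in\mathbb R^{l\times n}$ and $c\in\mathbb R^l$. We are given nominal data $A^0,B^0,C^0,c^0$ with optimal value $f^*$, and non-negative tolerance rates $A^\Delta,B^\Delta,C^\Delta,c^\Delta$. A coefficient is *uncertain* if its rate is positive, and *exact* otherwise. A *$\delta$-instance* is a problem (1) in which, entrywise,

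$$|A-A^0|\le\delta A^\Delta,\quad |B-B^0|\le\delta B^\Delta,\quad |C-C^0|\le\delta C^\Delta,\quad |c-c^0|\le\delta c^\Delta .$$

The vector of ones is denoted by $e$.

We fix $\bar\delta\in(0,\infty]$ and cut off all tolerances at $\bar\delta$. For every $\delta$-instance with $\delta<\bar\delta$ we assume:

(A1) The polyhedron $\{x\ge0\mid Cx\le c\}$ is non-empty.

(A2) $Bx>0$ holds on this polyhedron.

These correspond to assumptions (A3) and (A2) of [4].

An instance *reaches* $\lambda$ if the constraints in (1) are solvable for this $\lambda$. In that case its optimal value is at most $\lambda$. By (A2), the optimal value is less than $\lambda$ if and only if the constraints have a solution with $Ax<\lambda Bx$. In homogeneous form, an instance reaches $\lambda$ if and only if the system

$$Mz\ge0,\quad z=(x,z_0)\ge0,\quad z_0>0,\qquad\text{where }M=\begin{pmatrix}\lambda B-A&0\\-C&c\end{pmatrix},\tag{2}$$

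is solvable. Let $M^0(\lambda)$ be the matrix $M$ of the nominal problem, and put

$$\Delta(\lambda):=\begin{pmatrix}A^\Delta+|\lambda|B^\Delta&0\\C^\Delta&c^\Delta\end{pmatrix}.$$

For $|t|<\bar\delta$, let $P(\lambda,t)$ be the $|t|$-instance with

$$A=A^0-tA^\Delta,\quad B=B^0+t\operatorname{sgn}(\lambda)B^\Delta,\quad C=C^0-tC^\Delta,\quad c=c^0+tc^\Delta .$$

Its matrix in (2) is $M^0(\lambda)+t\Delta(\lambda)$. The matrix of any $\delta$-instance lies between those of $P(\lambda,-\delta)$ and $P(\lambda,\delta)$. Hence some $\delta$-instance reaches $\lambda$ if and only if $P(\lambda,\delta)$ does, and all of them reach $\lambda$ if and only if $P(\lambda,-\delta)$ does.

In the following definitions $\delta$ ranges over $[0,\bar\delta)$, and $\inf\emptyset:=\bar\delta$. For a *lower bound* $\lambda<f^*$ put

$$\begin{aligned}\delta_1(\lambda)&:=\inf\{\delta\mid P(\lambda,\delta)\text{ reaches }\lambda\},\\ \delta_1^*(\lambda)&:=\sup\{\delta\mid\text{every $\delta$-instance has optimal value}\ge\lambda\}.\end{aligned}$$

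For an *upper bound* $\lambda>f^*$ put

$$\begin{aligned}\delta_2(\lambda)&:=\sup\{\delta\mid P(\lambda,-\delta)\text{ reaches }\lambda\},\\ \delta_2^*(\lambda)&:=\sup\{\delta\mid\text{every $\delta$-instance has optimal value}\le\lambda\}.\end{aligned}$$

The numbers $\delta_1,\delta_2$ are the tolerances computed in [4, Theorem 2], and $\delta_1^*,\delta_2^*$ are the maximal tolerances. Whether the suprema are attained plays no role here. A lower bound is *exceptional* if $\delta_1\ne\delta_1^*$, and an upper bound is *exceptional* if $\delta_2\ne\delta_2^*$.

**Proposition 1.** *Under (A1) and (A2) the following holds.*

1. *(Lower bounds) We have $\delta_1\le\delta_1^*$. If $\delta_1<t<\delta_1^*$, then $P(\lambda,t)$ has optimal value $\lambda$ and reaches it.*
2. *(Upper bounds) We have $\delta_2\le\delta_2^*$. If $\delta_2<-t<\delta_2^*$, then $P(\lambda,t)$ has optimal value $\lambda$ and does not reach it.*

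*Proof.* 1. If $\delta<\delta_1$, no $\delta$-instance reaches $\lambda$, so all have optimal value at least $\lambda$. Thus $\delta_1\le\delta_1^*$. The instance $P(\lambda,t)$ reaches $\lambda$ because $t>\delta_1$. Its optimal value is at least $\lambda$ because $t<\delta_1^*$.

2. If $\delta<\delta_2$, every $\delta$-instance reaches $\lambda$. Thus $\delta_2\le\delta_2^*$. The instance $P(\lambda,t)$ does not reach $\lambda$ because $-t>\delta_2$, so its optimal value is at least $\lambda$. It is at most $\lambda$ because $-t<\delta_2^*$. □

If the polyhedra in (A1) are bounded, all optimal values are attained, and so there is no exceptional upper bound.

A given lower bound is easy to test. By scaling a solution of the strict inequalities we get

$$\delta_1^*(\lambda)=\inf\Big\{\delta\ \Big|\ (M^0(\lambda)+\delta\Delta(\lambda))z\ge\tbinom e0,\ z\ge0,\ z_0\ge1\text{ is solvable}\Big\}.\tag{3}$$

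Like the formula for $\delta_1$, this is a generalized linear fractional program with non-negative denominators.

The next lemma attaches a certificate to every exceptional bound. We use Tucker's theorem [13]: for every real matrix $M$ there are $z,y\ge0$ such that

$$Mz\ge0,\qquad M^Ty\le0,\qquad y+Mz>0,\qquad z-M^Ty>0.\tag{4}$$

Such a pair satisfies $y^TMz=0$. Therefore $y_i>0$ if and only if $(Mz)_i=0$, and $z_j=0$ if and only if $(M^Ty)_j<0$.

**Lemma 1.** *Assume (A1) and (A2), and let $\lambda$ be an exceptional bound. There are an instance $P(\lambda,t)$, with matrices $M$ and $B$, and vectors $z=(x,z_0)\ge0$ and $y=(u,w)\ge0$ with $u\in\mathbb R^m$, such that (4) holds and*

$$y^T\Delta(\lambda)z=0,\qquad Bx\ge0,\qquad u^TBx>0.$$

*For a lower bound, $z_0>0$ and $Bx>0$. For an upper bound, the last entry of $M^Ty$ is negative.*

*Proof.* For each $t$ in the open interval of Proposition 1, choose a pair satisfying (4) for $M_t:=M^0(\lambda)+t\Delta(\lambda)$. There are finitely many supports. Hence for some $t<t'$ the chosen pairs $(z,y)$ and $(z',y')$ have $\operatorname{supp}y=\operatorname{supp}y'$. Then

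$$0\ge y'^TM_{t'}z=y'^TM_tz+(t'-t)\,y'^T\Delta(\lambda)z .$$

Both terms on the right are non-negative. Thus $y'^T\Delta(\lambda)z=0$, and so $y^T\Delta(\lambda)z=0$. From now on $A,B,C,c$ and $M$ belong to $P(\lambda,t)$.

1. (Lower bounds) If $z_0=0$, the last entry of $M^Ty$ is negative, and $y$ certifies that (2) is unsolvable. This contradicts Proposition 1. Hence $z_0>0$, and $Bx>0$ by (A2). If $u=0$, then (4) gives $Ax<\lambda Bx$, so the optimal value is less than $\lambda$. This again contradicts Proposition 1. Therefore $u^TBx>0$.

2. (Upper bounds) Now (2) is unsolvable. Hence $z_0=0$ and the last entry of $M^Ty$ is negative. The vector $z$ lies in the cone

$$H:=\{\tilde z=(\tilde x,\tilde z_0)\mid\tilde z\ge0,\ c\tilde z_0-C\tilde x\ge0\}.$$

We have $B\tilde x\ge0$ on $H$. For $\tilde z_0>0$ this follows from (A2). For $\tilde z_0=0$ it follows from (A1) and (A2), since $\tilde x$ is then a recession direction of the polyhedron. In particular, $Bx\ge0$.

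Suppose that $u^TBx=0$, and consider the linear forms

$$\psi(\tilde z):=u^TB\tilde x,\qquad\varphi(\tilde z):=u^T(A-\lambda B)\tilde x=-y^TM\tilde z+w^T(c\tilde z_0-C\tilde x).$$

By (4), $\varphi$ is a combination with positive coefficients of exactly those constraints of $H$ that are active at $z$. The form $\psi$ attains its minimum over $H$ at $z$. By linear programming duality, it is a non-negative combination of the same constraints. Hence $\psi\le K\varphi$ on $H$ for some $K>0$.

Take $0<\varepsilon<1/K$. The instance reaches $\lambda+\varepsilon$, so there is $\tilde z\in H$ with $\tilde z_0=1$ and

$$\varphi(\tilde z)\le\varepsilon\psi(\tilde z)\le\varepsilon K\varphi(\tilde z).$$

This forces $\varphi(\tilde z)=0$. But the constraint $\tilde z_0\ge0$ is active at $z$, so $\varphi(\tilde z)>0$, a contradiction. □

## 3 Number of exceptional bounds

We call $D:=\Delta(1)$ the *rate matrix*. Let $N(D)$ be the number of distinct non-empty sets that are unions of supports of columns of $D$. Thus $N(D)+1$ is the cardinality of the Boolean column space of the zero pattern of $D$; see [8].

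For such a union $R$, possibly empty, let $I_R$ be the set of rows outside $R$. Let $J_R$ be the set of columns whose support lies in $R$. The block $I_R\times J_R$ contains exact coefficients only. Define

$$\begin{aligned}\lambda_R:=\inf\ \mu\quad\text{subject to}\quad&(M^0(\mu)z)_i\ge0\quad(i\in I_R),\\ &(B^0x)_i\ge1\quad(i\in I_R,\ i\le m),\\ &z=(x,z_0)\ge0,\quad\operatorname{supp}z\subseteq J_R.\end{aligned}\tag{5}$$

This is a problem of type (1) that involves only this block.

**Theorem 1.** *Assume (A1) and (A2). Put $N:=N(D)$ and $r:=\operatorname{rank}B^0$.*

1. *(Lower bounds) There are at most $N$ non-zero exceptional lower bounds. Each of them equals $\lambda_R$ for some non-empty union $R$.*
2. *(Upper bounds) There are at most $rN$ non-zero exceptional upper bounds.*

*If $B^\Delta=0$, the word "non-zero" can be omitted.*

*Proof.* Let $\lambda$ be exceptional, with $\lambda\ne0$ or $B^\Delta=0$. Then $\Delta(\lambda)$ and $D$ have the same zero pattern. Take $z,y$ from Lemma 1 and assign to $\lambda$ the union $R:=\operatorname{supp}(Dz)$. Clearly $\operatorname{supp}z\subseteq J_R$, and $y^TDz=0$ gives $\operatorname{supp}y\subseteq I_R$.

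On the block $I_R\times J_R$ all instances agree with the nominal one. Lemma 1 therefore yields

$$\begin{aligned}&(M^0(\lambda)z)_i\ge0\quad(i\in I_R),&&(y^TM^0(\lambda))_j\le0\quad(j\in J_R),\\ &(B^0x)_i\ge0\quad(i\in I_R,\ i\le m),&&u^TB^0x>0.\end{aligned}\tag{6}$$

Suppose that $z'=(x',z_0')\ge0$ is supported in $J_R$ and satisfies $(M^0(\mu)z')_i\ge0$ for all $i\in I_R$. Then

$$0\le y^TM^0(\mu)z'=y^TM^0(\lambda)z'+(\mu-\lambda)u^TB^0x'\le(\mu-\lambda)u^TB^0x'.\tag{7}$$

1. (Lower bounds) Here the inequalities $(B^0x)_i\ge0$ in (6) are strict. So $\lambda$, with a multiple of $z$, is feasible in (5). Any feasible pair $(\mu,z')$ of (5) has $u^TB^0x'>0$, and (7) gives $\mu\ge\lambda$. Hence $\lambda=\lambda_R$.

If $R=\emptyset$, then $\Delta(\lambda)z=0$, so $M^0(\lambda)z\ge0$ with $z_0>0$. This means $f^*\le\lambda$, which is false. Thus $R$ is one of the $N$ non-empty unions.

2. (Upper bounds) If $R$ is the union of all column supports, then $y^T\Delta(\lambda)=0$. Consequently $y^TM^0(\lambda)\le0$, and its last entry is negative. The nominal problem then does not reach $\lambda$, contrary to $f^*<\lambda$. So again only $N$ unions can occur.

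Let $\lambda_1<\dots<\lambda_s$ be exceptional upper bounds with the same $R$, and let $x^i,u^i$ be the vectors belonging to $\lambda_i$. By (6), all the numbers $(u^j)^TB^0x^i$ are non-negative, and those with $i=j$ are positive. For $i<j$, inequality (7) with $\lambda=\lambda_j$ and $\mu=\lambda_i$ gives $(u^j)^TB^0x^i=0$. These numbers thus form a non-singular triangular matrix of order $s$. It factors through $B^0$, so $s\le r$. □

**Corollary 1.** *Assume (A1) and (A2).*

1. *If every non-zero entry of $B^0$ is uncertain, there is no non-zero exceptional bound.*
2. *If $k$ coefficients are uncertain, there are at most $2^k-1$ non-zero exceptional lower bounds and at most $r(2^k-1)$ non-zero exceptional upper bounds.*

*Proof.* By (6), the inequality $u^TB^0x>0$ requires a non-zero entry of $B^0$ in a block of exact coefficients. This proves the first claim. For the second, $D$ has at most $k$ non-zero columns. □

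The first part covers absolute and percentage tolerances on the whole of $B$, whatever the other rates are.

Note that the candidates $\lambda_R$ depend neither on the nominal values of the uncertain coefficients nor on the sizes of their rates. Each candidate, and the value zero, can be tested by comparing $\delta_1$ with (3). So all exceptional lower bounds are found by solving at most $3N+2$ generalized linear fractional programs.

The size of $N$ is governed by a known estimate; cf. [12]. Let $\nu$ be the largest order of a square submatrix of $D$ with exactly one non-zero entry in each row and column. Then

$$2^\nu-1\le N\le\sum_{i=1}^{\nu}\binom{n+1}{i}.$$

Indeed, different sets of columns of such a submatrix give different unions. Conversely, in a minimal set of columns with a given union, each column covers a row that the others miss. Thus $N$ is polynomial in $n$ whenever $\nu$ is bounded.

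We now show that Theorem 1 cannot be improved for any rate matrix.

**Theorem 2.** *Let $\Gamma$ be a non-zero non-negative matrix, let $N:=N(\Gamma)$, and let $m\ge1$. Among the problems that satisfy (A1) and (A2) with $\bar\delta=\infty$, and whose rate matrix is $\Gamma$ bordered by zero rows and columns, there are the following.*

1. *(Lower bounds) A problem with one ratio and exactly $N$ exceptional lower bounds.*
2. *(Upper bounds) A problem with $m$ ratios, $\operatorname{rank}B^0=m$, and exactly $mN$ exceptional upper bounds.*

*All these bounds are positive.*

*Proof.* List the unions of column supports of $\Gamma$ as $R_0=\emptyset,R_1,\dots,R_N$, in order of non-decreasing cardinality. Choose $a^k\ge0$ with $\operatorname{supp}(\Gamma a^k)=R_k$, and let $b^k$ be the indicator vector of the complement of $R_k$. Then $(b^k)^T\Gamma a^k=0$. For $j<k$ we have $R_k\not\subseteq R_j$, so $(b^j)^T\Gamma a^k>0$.

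Put $\xi^k:=K^ka^k$, $\zeta^j:=K^{-j}b^j$ and $\gamma_{jk}:=(\zeta^j)^T\Gamma\xi^k$. For large $K$ we have $\gamma_{jk}\ge2$ if $j<k$, and $\gamma_{jk}\le\frac12$ if $j>k$. Together with $\gamma_{kk}=0$, this gives

$$(k-j-\tfrac12)\gamma_{jk}\ge k-j\qquad\text{for all }j,k.\tag{8}$$

Moreover, $(\zeta^j)^T\Gamma e>0$ for $j<N$.

Write each $s\in\{0,\dots,mN-1\}$ as $s=(i(s)-1)N+k(s)$ with $1\le i(s)\le m$ and $0\le k(s)<N$. For $s=mN$ put $i(s):=m$ and $k(s):=N$. Let $v_s:=mN+1-s$. For $\varepsilon\in\{0,1\}$ and real $\theta$, define a problem $Q(\theta)$ in non-negative variables $\alpha,\beta,\xi,\omega$:

$$\begin{aligned}\inf\ \lambda\quad\text{subject to}\quad&\alpha_i\le\lambda\beta_i,\quad\beta_i\ge1\qquad(i=1,\dots,m),\\ &\omega\le\theta\Gamma\xi,\\ &\alpha_{i(s)}\ge v_s\beta_{i(s)}+\varepsilon+(\zeta^{k(s)})^T\big((s+\tfrac12)\Gamma\xi-\omega\big)\qquad(s=0,\dots,mN).\end{aligned}$$

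The coefficients of $\xi$ in the second line get the rates $\Gamma$, and all other coefficients are exact. Assumption (A2) holds because $\beta\ge e$. For (A1), take $\xi=0$, $\omega=0$, $\beta=e$ and $\alpha$ large. If $Q(\theta)$ is the nominal problem, the feasible set of each $\delta$-instance lies between those of $Q(\theta-\delta)$ and $Q(\theta+\delta)$.

If $\theta\le s+\frac12$, the constraint with index $s$ implies $\alpha_{i(s)}\ge v_s\beta_{i(s)}+\varepsilon$. Hence

$$\text{for }\theta\le s+\tfrac12,\text{ every feasible }\lambda\text{ satisfies }\lambda\ge v_s,\text{ strictly if }\varepsilon=1.\tag{9}$$

To find feasible points of $Q(s)$ we set $\alpha=\lambda\beta$ and $\omega=s\Gamma\xi$. The constraint with index $s'$ then reads

$$(\lambda-v_{s'})\beta_{i(s')}+(s-s'-\tfrac12)(\zeta^{k(s')})^T\Gamma\xi\ge\varepsilon.\tag{10}$$

1. (Lower bounds) Take $m=1$, $\varepsilon=0$ and the nominal problem $Q(0)$. By (9), $f^*\ge v_0$. By (8), the choice $\lambda=v_s$, $\beta_1=1$, $\xi=\xi^s$ satisfies (10) for all $s'$. So $Q(s)$ reaches $v_s$. For $s=1,\dots,N$ we obtain

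$$\delta_1(v_s)\le s<s+\tfrac12\le\delta_1^*(v_s).$$

2. (Upper bounds) Take $\varepsilon=1$. We claim that $Q(s)$ reaches every $\lambda>v_s$. For large $L$, put $\xi:=L^2\xi^{k(s)}+Le$. Let $\beta_i$ be $1$, $L^2$ or $L^3$ according as $i<i(s)$, $i=i(s)$ or $i>i(s)$. The left-hand side of (10) tends to $+\infty$ with $L$ in each of the three cases:

- If $i(s')=i(s)$, then $s-s'=k(s)-k(s')$. By (8), the left-hand side is at least $(\lambda-v_s)L^2-O(L)$.
- If $i(s')>i(s)$, then $v_{s'}<v_s$, and the term $(\lambda-v_{s'})L^3$ dominates.
- If $i(s')<i(s)$, then $s'<s$ and $k(s')<N$. The left-hand side is at least $\lambda-v_{s'}+\frac12L(\zeta^{k(s')})^T\Gamma e$.

This proves the claim. Take $Q(mN)$ as the nominal problem, so that $f^*=v_{mN}=1$. For $s=0,\dots,mN-1$, the claim and (9) give

$$\delta_2(v_s)\le mN-s-\tfrac12<mN-s\le\delta_2^*(v_s).$$

In both parts $B^\Delta=0$, so Theorem 1 shows that there are no further exceptional bounds of the respective kind. □

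## 4 Complexity of detection

The problems of Theorem 2 have at least $N$ constraints. This leaves open whether a small problem can have many exceptional bounds, and whether the enumeration of the candidates (5) can be avoided. We answer both questions for von Neumann models.

By a *positive von Neumann model* we mean a problem

$$\min\ \lambda\quad\text{subject to}\quad Ax\le\lambda Bx,\ \ e^Tx=1,\ \ x\ge0,$$

together with rates and a finite $\bar\delta$ such that $A,B>0$ in all $\bar\delta$-instances. Its growth factor is the reciprocal of the optimal value. Assumptions (A1) and (A2) hold, and there are no exceptional upper bounds.

We first construct a function whose flat pieces correspond to labelings. Let $h\ge1$ and $q\in\{2,3\}$. Indices $i,j$ range over $\{1,\dots,h\}$, and labels $a,b$ over $\{0,\dots,q-1\}$. Let numbers $\kappa_{ia,jb}\in\{0,1\}$ be given. A labeling $\sigma=(\sigma_1,\dots,\sigma_h)$ is *conflict-free* if $\kappa_{i\sigma_i,j\sigma_j}=0$ for all $i,j$. Put

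$$T_i:=5^{h-i+1},\qquad W_i:=12h\cdot20^{h-i},\qquad V_i:=\tfrac14W_iT_i,$$

$$d_{ia,jb}:=\kappa_{ia,jb}+\begin{cases}W_i&\text{if }i=j\text{ and }a>b,\\0&\text{otherwise.}\end{cases}$$

Let $T(\sigma):=\sum_iT_i\sigma_i$ and $V(\sigma):=\sum_iV_i\sigma_i$. Since $V_i=100V_{i+1}$, different labelings have different values $V(\sigma)$.

Let $X$ be the polytope in non-negative variables $x_{ia}$ and $x_{ia,jb}$, $i\ne j$, described by

$$\sum_ax_{ia}=1,\qquad\sum_bx_{ia,jb}=x_{ia},\qquad\sum_ax_{ia,jb}=x_{jb}.$$

Let $Y$ be the set of $y=(y_{jb})\ge0$ with $\sum_by_{jb}=1$ for all $j$. A labeling $\sigma$ determines unique points $x^\sigma\in X$ and $y^\sigma\in Y$ with $x_{i\sigma_i}=y_{i\sigma_i}=1$ for all $i$. Define

$$\begin{aligned}S_{ia}(x)&:=T_i\,a\,x_{ia}+\sum_{j\ne i}\sum_bT_j\,b\,x_{ia,jb},\\ G_{jb}(x,\delta)&:=\sum_{i,a}d_{ia,jb}\big(\delta x_{ia}-S_{ia}(x)\big),\\ F(x,y,\delta)&:=\sum_{i,a}V_i\,a\,x_{ia}+\sum_{j,b}y_{jb}G_{jb}(x,\delta),\\ g(\delta)&:=\max_{x\in X}\min_{y\in Y}F(x,y,\delta)=\min_{y\in Y}\max_{x\in X}F(x,y,\delta).\end{aligned}$$

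The last equality is the minimax theorem. The function $g$ is non-decreasing. Since $S_{ia}(x^\sigma)=T(\sigma)x^\sigma_{ia}$, we have

$$F(x^\sigma,y,\delta)=V(\sigma)+(\delta-T(\sigma))\sum_{i,j,b}d_{i\sigma_i,jb}\,y_{jb}.\tag{11}$$

**Lemma 2.** *We have $g(0)=0$. If $\tau$ is conflict-free, then $g(\delta)=V(\tau)$ for $T(\tau)\le\delta\le T(\tau)+1$.*

*Proof.* Equation (11) gives $g(\delta)\ge V(\sigma)$ whenever $\delta\ge T(\sigma)$. In particular, $g(0)\ge0$. Further,

$$G_{j0}(x,0)\le-W_jT_j\sum_aa\,x_{ja}=-4V_j\sum_aa\,x_{ja},$$

so the point of $Y$ given by the zero labeling shows that $g(0)\le0$.

It remains to prove $F(x,y^\tau,\delta)\le V(\tau)$ for $x\in X$ and $\delta\le T(\tau)+1$. Put $p_j:=1-x_{j\tau_j}$ and $d_{ia}:=\sum_jd_{ia,j\tau_j}$. As $\tau$ is conflict-free and $h\le W_i/12$,

$$d_{i\tau_i}=0,\qquad0\le d_{ia}\le\tfrac1{12}W_i\ \ (a<\tau_i),\qquad W_i\le d_{ia}\le\tfrac{13}{12}W_i\ \ (a>\tau_i).$$

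Using the equations of $X$, and then $1+2\sum_{j>i}T_j\le T_i/2$, we get

$$\begin{aligned}\delta x_{ia}-S_{ia}(x)&\le x_{ia}+T_i(\tau_i-a)x_{ia}+\sum_{j\ne i}\sum_bT_j(\tau_j-b)x_{ia,jb}\\ &\le T_i(\tau_i-a+\tfrac12)x_{ia}+2\sum_{j<i}T_j\sum_{b\ne\tau_j}x_{ia,jb}.\end{aligned}$$

Multiply by $d_{ia}$ and sum. Since $\sum_a\sum_{b\ne\tau_j}x_{ia,jb}=p_j$, this yields

$$F(x,y^\tau,\delta)-V(\tau)\le\sum_{i,a}\Big[V_i(a-\tau_i)+d_{ia}T_i(\tau_i-a+\tfrac12)\Big]x_{ia}+\tfrac{13}{6}\sum_jT_jp_j\sum_{i>j}W_i .$$

The bracket vanishes for $a=\tau_i$. For $a>\tau_i$ it is at most $(V_i-2V_i)(a-\tau_i)\le-V_i$. For $a<\tau_i$ it is at most $(-V_i+\frac12V_i)(\tau_i-a)\le-\frac12V_i$. So the first sum is at most $-\frac12\sum_iV_ip_i$.

Since $\sum_{i>j}W_i\le W_j/19$, the second term is at most $\frac{26}{57}\sum_jV_jp_j$. As $\frac{26}{57}<\frac12$, the right-hand side is non-positive. □

**Lemma 3.** *Let $\bar\delta:=5^{h+1}$, and let $E$ be the set of pairs $(i,a)$ such that $d_{ia,jb}>0$ for some $j,b$. In time polynomial in $h$ one can construct a rational positive von Neumann model with $O(h^2)$ rows and columns and the following properties.*

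1. *$B^0=ee^T$ and $B^\Delta=0$. The matrix $A^\Delta$ has $|E|$ non-zero entries. They are equal to one and lie in distinct rows and columns.*
2. *For $0\le\delta\le\bar\delta$, the least optimal value of a $\delta$-instance is $f^*-\rho\,g(\delta)$, where $\rho>0$ is a constant.*

*Proof.* Let $U$ be an integer bound on $|G_{jb}(x,\delta)|$ for $x\in X$ and $\delta\in[0,\bar\delta]$. For these $\delta$, the number $-g(\delta)$ is the optimal value of the linear program

$$\begin{aligned}\min\ &-\sum_{i,a}V_i\,a\,x_{ia}-\sum_j(s_j-U)\\ \text{subject to }\ &x\in X,\quad\omega\ge0,\quad s\ge0,\\ &\omega_{ia}\le(\bar\delta+\delta)x_{ia}\qquad((i,a)\in E),\\ &s_j-U\le\sum_{(i,a)\in E}d_{ia,jb}\big(\omega_{ia}-\bar\delta x_{ia}-S_{ia}(x)\big)\qquad(\text{all }j,b).\end{aligned}$$

Write it as $\min\{\varphi_0(\xi)\mid\varphi_1(\xi)\le0,\dots,\varphi_p(\xi)\le0,\ \xi\ge0\}$, with affine functions $\varphi_0,\dots,\varphi_p$. Let $K'$ bound $e^T\xi$ on the feasible set for all $\delta\in[0,\bar\delta]$. Both $U$ and $K'$ can be chosen of polynomial length.

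We also need a uniform bound on dual multipliers. Let $y\in Y$ be optimal in the min–max formula for $g(\delta)$. Give the last group of constraints the multipliers $y_{jb}$, and the preceding group the multipliers $\sum_{j,b}d_{ia,jb}y_{jb}$. Adding these terms to the objective leaves $-F(x,y,\delta)$. For the constraints of $X$, take a basic optimal dual solution of $\max_{x\in X}F(x,y,\delta)$. Together these multipliers are dual optimal.

The constraint matrix of $X$ does not depend on $\delta$ and has entries $0,\pm1$. By Cramer's rule, the sum of all the multipliers is therefore bounded by a number $K$ that is independent of $\delta$ and computable in polynomial time. It follows that

$$-g(\delta)=\min_{\xi\ge0,\ e^T\xi\le K'}\ \max\{\varphi_0(\xi),\ \varphi_0(\xi)+K\varphi_1(\xi),\ \dots,\ \varphi_0(\xi)+K\varphi_p(\xi)\}.$$

Indeed, the maximum is at least the Lagrangian, which is at least $-g(\delta)$ for $\xi\ge0$. Equality holds at an optimal solution.

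Add a slack variable to $e^T\xi\le K'$ and divide all variables by $K'$. The domain becomes the unit simplex, on which every affine function can be written as a linear one. The parameter occurs in $|E|$ entries of the resulting matrix, each time as $-KK'\delta$. These entries lie in distinct rows and columns.

Multiply the matrix by $\rho:=1/(KK')$ and add a large constant to all entries. The result has the form $A^0-\delta A^\Delta$ with $A^0-\bar\delta A^\Delta>0$. With $B^0=ee^T$, this matrix gives the least optimal value among the $\delta$-instances. That value is a constant minus $\rho g(\delta)$, and the constant is $f^*$ because $g(0)=0$. □

**Theorem 3.** *Consider rational positive von Neumann models in which $B$ is exact and each row and column of $A$ contains at most one uncertain coefficient, of rate one. The number $\bar\delta$ is part of the input.*

1. *(Size) For every $k\ge1$ there is such a model with $k$ uncertain coefficients, $O(k^2)$ rows and columns, encoding length polynomial in $k$, and exactly $2^k-1$ exceptional bounds.*
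2. *(Hardness) Deciding whether such a model has an exceptional bound is NP-hard. Counting its exceptional bounds is #P-hard.*

*Proof.* In the model of Lemma 3 all optimal values are attained. Thus

$$\delta_1(\lambda)=\inf\{\delta\mid f^*-\rho g(\delta)\le\lambda\},\qquad\delta_1^*(\lambda)=\sup\{\delta\mid f^*-\rho g(\delta)\ge\lambda\}.$$

So the exceptional bounds correspond bijectively to the positive values that $g$ takes on intervals of positive length in $[0,\bar\delta)$. Note that $T(\sigma)+1<\bar\delta$ for every labeling $\sigma$.

1. (Size) Take $h=k$, $q=2$ and $\kappa=0$. Then $E$ consists of the $k$ pairs $(i,1)$, and all labelings are conflict-free. By Lemma 2, the non-zero labelings give $2^k-1$ exceptional bounds. By Theorem 1 there are no others.

2. (Hardness) Consider a graph on the vertices $1,\dots,h$ with at least one edge. Take $q=3$. Put $\kappa_{ia,jb}=1$ if $i=j$ and $a\ne b$, or if $\{i,j\}$ is an edge and $a=b$. Put $\kappa_{ia,jb}=0$ otherwise. The conflict-free labelings are the proper 3-colourings, and none of them is zero. By Lemma 2 they give distinct exceptional bounds.

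Conversely, let $g=v$ on $[\delta',\delta'']$, where $\delta'<\delta''$. Take $x\in X$ optimal for $g(\delta')$ and $y\in Y$ optimal for $g(\delta'')$. Put $\eta:=\sum d_{ia,jb}\,x_{ia}y_{jb}\ge0$. Then

$$v\le F(x,y,\delta')=F(x,y,\delta'')-(\delta''-\delta')\eta\le v-(\delta''-\delta')\eta .$$

Hence $\eta=0$ and $F(x,y,\delta')=v$. The terms of $\eta$ with $i=j$ show that $x_{ia}y_{ib}=0$ whenever $a\ne b$. Therefore $x=x^\sigma$ and $y=y^\sigma$ for a single labeling $\sigma$. The remaining terms show that $\sigma$ is a proper colouring, and (11) gives $v=V(\sigma)$.

The number of exceptional bounds thus equals the number of proper 3-colourings. Deciding whether this number is positive is NP-hard [2], and computing it is #P-hard [6]. □

The proof also shows that $g$ is strictly increasing on $[0,\bar\delta]$ if and only if the graph is not 3-colourable. Hence it is co-NP-hard to decide whether the value of a matrix game $A^0-\delta A^\Delta$, with $A^\Delta\ge0$, is strictly monotone on a given interval. The reduction uses exponentially large numbers, so we do not claim hardness in the strong sense.

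**Example 1.** For two uncertain coefficients, the bound $2^k-1$ is attained with three goods and three processes. Consider the positive von Neumann model with $\bar\delta=10$ and

$$A^0=\begin{pmatrix}25&18&23\\22&30&23\\17&17&20\end{pmatrix},\qquad A^\Delta=\begin{pmatrix}1&0&0\\0&2&0\\0&0&0\end{pmatrix},\qquad B^0=20\,ee^T,\qquad B^\Delta=0.$$

The least optimal value of a $\delta$-instance is $v(\delta)/20$, where $v(\delta)$ is the value of the matrix game $A^0-\delta A^\Delta$. This is the value of the upper left $2\times2$ game, truncated to $[17,23]$. A direct calculation gives

$$v(\delta)=\begin{cases}23&\text{on }[0,1],\\22&\text{on }[3,4],\\30-2\delta&\text{on }[4,6],\\18&\text{on }[6,7],\\17&\text{on }[9,10],\\20-\dfrac{2(\delta-5)^2+4}{3(\delta-5)}&\text{on }[1,3]\cup[7,9].\end{cases}$$

Thus $f^*=1.15$, and the exceptional bounds are $1.1$, $0.9$ and $0.85$. For these bounds the method of [4] returns the tolerances $3$, $6$ and $9$. The maximal tolerances are $4$, $7$ and the cut-off value $10$.
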